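# EXACT WORST-CASE CONVERGENCE ORDERS OF THE NEWTON-POTRA SOLVER AT SMOOTH REGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Potra solver for $F(x)+Q(x)=0$ is known to have R-order at least $\tau=1.839\ldots$ We determine when, and how far, this bound can be improved at a regular solution near which the divided difference of $Q$ has a Lipschitz second derivative. We fix $Q$ and the derivative of $F+Q$ at the solution, and let $F$ range over operators with Lipschitz derivative. We give a formula for an order that is guaranteed in Banach spaces and attained in Hilbert spaces. This order exceeds $\tau$ exactly when a certain trilinear operator is nilpotent, and it never lies strictly between $1.8993\ldots$ and $2$. For integral divided differences it takes exactly five values in $\mathbb R^2$, while in $\ell_2$ it takes every value in $[\tau,1.867]$. A dense subset of this interval is attained by finite cubic systems, from open sets of initial points on which the Potra solver has order exactly $\tau$.

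**MSC 2020.** 65H10, 65J15, 41A25.

**Keywords.** nonlinear equation, Newton-Potra solver, divided difference, local convergence, exact R-order.

## 1. INTRODUCTION

Let $F$ and $Q$ map an open subset of a real Banach space $E_1\neq\{0\}$ into a real Banach space $E_2$. We seek a solution $x_*$ of

$$H(x)\equiv F(x)+Q(x)=0. \tag{1}$$

The derivative of $F$ is available. For $Q$ one uses a divided difference, that is, a bounded linear operator $Q(u,v)$ with $Q(u,v)(u-v)=Q(u)-Q(v)$.

If no derivatives are used, (1) can be treated by the Potra solver

$$x_{n+1}=x_n-[H(x_n,x_{n-1})+H(x_{n-2},x_n)-H(x_{n-2},x_{n-1})]^{-1}H(x_n).$$

It is due to Traub [11] for one equation and to Potra [6] in Banach spaces; see also [1, 10]. Its order is at least $\tau=1.8392\ldots$, the real root of $t^3=t^2+t+1$. Shakhno, Babjak and Yarmola [8] introduced the combined Newton-Potra solver

$$\begin{aligned}x_{n+1}&=x_n-A_n^{-1}H(x_n),\qquad n\ge 0,\\ A_n&=F'(x_n)+Q(x_n,x_{n-1})+Q(x_{n-2},x_n)-Q(x_{n-2},x_{n-1}),\end{aligned}\tag{2}$$

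which was examined under weaker conditions in [9]. Argyros, Shakhno, Shunkin and Yarmola [2] extended the analysis of (2), assuming that $F'$ and the first two divided differences of $Q$ are Lipschitz. They again obtain the order $\tau$. They conclude from experiments that (2) is better than the Potra solver, although the two theoretical orders agree.

For $Q=0$, solver (2) is Newton's solver and has order two. We therefore ask which order a *given* $Q$ guarantees when $F$ is restricted, as in [2], only by the Lipschitz continuity of $F'$. We answer this question when $Q$ and its divided difference are sufficiently smooth near $x_*$ and $H'(x_*)$ is a fixed invertible operator. Away from $x_*$ the operator $Q$ may be nondifferentiable. Solutions lying on a kink of $Q$ are not covered.

The closest technique known to us is the theory of R-orders of coupled sequences of Schmidt and Burmeister [4, 7]. It starts from given inequalities between several error components. Here no splitting into components is given, terms may cancel, and the order must be attained by an actual equation.

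Section 2 contains the formula for the order and a criterion for it to exceed $\tau$. Section 3 describes the values that the order can take. Section 4 gives polynomial examples and a comparison with the Potra solver. Conclusions follow in Section 5.

## 2. LOCAL CONVERGENCE AND EXACT ORDER OF SOLVER (2)

Fix $x_*$ and a bounded invertible linear operator $J:E_1\to E_2$. We assume throughout:

**(A)** Near $(x_*,x_*)$, the diagonal included, the map $(u,v)\mapsto Q(u,v)$ is twice Fréchet differentiable with Lipschitz second derivative.

Then $Q'(x)=Q(x,x)$ is Lipschitz near $x_*$. If $Q'''$ is Lipschitz near $x_*$, then (A) holds for the usual coordinatewise divided difference in $\mathbb R^d$ and for the integral divided difference

$$Q(u,v)=\int_0^1Q'(v+s(u-v))\,ds. \tag{3}$$

We call $F$ *admissible* if $F'$ is Lipschitz near $x_*$, $H(x_*)=0$ and $H'(x_*)=J$. An example is $F_0(x)=J(x-x_*)-Q(x)$.

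Define the bounded trilinear operator

$$T(x,y,z)=-J^{-1}\big(\partial_u\partial_vQ(x_*,x_*)[z,y]\big)x,$$

where $z$ is the increment of $u$ and $y$ is that of $v$. For (3) we get the symmetric operator $T=-\frac16J^{-1}Q'''(x_*)$. Every bounded symmetric $T$ arises in this way, from $Q(x)=-T(x,x,x)$, $x_*=0$, $J=I$.

After a translation and multiplication of (1) by $J^{-1}$, we may take $x_*=0$, $E_1=E_2=E$ and $J=I$. We do so in all proofs.

**Definition 1.** Let $x_n\to x_*$ and $a_n=-\log\|x_n-x_*\|$. The sequence has *R-order at least* $t$ if $\liminf a_n^{1/n}\ge t$, and *R-order exactly* $t$ if $\lim a_n^{1/n}=t$.

For a sequence $h=(h_0,h_1,\ldots)$ in $E$ with finitely many nonzero terms, put $Sh=(h_1,h_2,\ldots)$. Define recursively

$$U(0)=0,\qquad U(h)=h_0+T\big(U(Sh),U(S^2h),U(S^3h)\big). \tag{4}$$

We omit trailing zeros, so that $U(x,y,z)=x$. Up to terms of degree seven and higher,

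$$\begin{aligned}U(h)={}&h_0+T(h_1,h_2,h_3)+T(T(h_2,h_3,h_4),h_2,h_3)\\&+T(h_1,T(h_3,h_4,h_5),h_3)+T(h_1,h_2,T(h_4,h_5,h_6))+\cdots\end{aligned}\tag{5}$$

The polynomial $U(h_0,\ldots,h_N)$ is a finite sum of components $U_m$, where $m=(m_0,m_1,\ldots)$ and $U_m$ is homogeneous of degree $m_k$ in $h_k$. The component $U_m$ does not depend on $N$ once $m$ is supported in $[0,N]$.

**Definition 2.** Let $\mathcal M=\mathcal M(T)$ be the set of all $m$ with $U_m\not\equiv0$. For $m\in\mathcal M$ put $\varphi_m(t)=\sum_km_kt^{-k}$, and let $t_m$ be the positive root of $2\varphi_m(t)=t$. Set

$$\omega(T)=\inf_{m\in\mathcal M}t_m .$$

Since $\tau^{-1}+\tau^{-2}+\tau^{-3}=1$, induction in (4) shows that multiplying each $h_k$ by $s^{\tau^{-k}}$, $s>0$, multiplies $U(h)$ by $s$. Therefore

$$\varphi_m(\tau)=1\qquad(m\in\mathcal M). \tag{6}$$

As $\varphi_m$ is nonincreasing, we have $\tau<t_m\le2$, and so $\tau\le\omega(T)\le2$.

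Two further identities follow from (4) by downward induction on the position. First,

$$U(h)=U\big(h_0,\ldots,h_{N-1},U(S^Nh),U(S^{N+1}h),U(S^{N+2}h)\big). \tag{7}$$

Second, for any sequence $\{x_j\}$ put $g_j=x_j-T(x_{j-1},x_{j-2},x_{j-3})$. Then

$$x_n=U(g_n,\ldots,g_{n-N+1},x_{n-N},x_{n-N-1},x_{n-N-2}). \tag{8}$$

Write one step of (2) as $x_{n+1}=\mathcal N(x_n,x_{n-1},x_{n-2})$.

**Lemma 3.** *For each admissible $F$ there are $C,\delta>0$ with the following property. If $\|x\|,\|y\|,\|z\|\le\delta$, then $A=F'(x)+Q(x,y)+Q(z,x)-Q(z,y)$ satisfies $\|A-I\|\le\frac12$. Moreover, $\|\mathcal N(x,y,z)\|\le\frac14\|x\|$ and*

$$\|\mathcal N(x,y,z)-T(x,y,z)\|\le C\mu\|x\|,\qquad \mu=\|x\|+\|y\|\|z\|(\|y\|+\|z\|). \tag{9}$$

*Proof.* We have

$$A-H'(x)=-\int_0^1\!\!\int_0^1\partial_u\partial_vQ\big(x+s(z-x),\,x+s'(y-x)\big)[z-x,y-x]\,ds\,ds'. \tag{10}$$

Condition (A) and $H'(x)=I+O(\|x\|)$ give $A=I+T(\cdot,y,z)+O(\mu)$. For small $\delta$ we have $(\|y\|\|z\|)^2\le\mu$, so $A^{-1}=I-T(\cdot,y,z)+O(\mu)$. Inserting $H(x)=x+O(\|x\|^2)$ in $\mathcal N=x-A^{-1}H(x)$ gives (9). The other two bounds follow by decreasing $\delta$. □

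The next lemma lets us avoid several cancellations at once. It rests on a lower bound for the norm of a product of polynomials, of the kind studied in [3]. We write $p^{[k]}$ for the homogeneous part of degree $k$ of a polynomial $p$, and $\|p^{[k]}\|$ for its supremum norm on the unit ball.

**Lemma 4.** *For all $D,r\ge1$ there is $c=c(D,r)>0$ with the following property. Let $p_1,\ldots,p_r$ be continuous polynomials on $E$ of degree at most $D$, with values in normed spaces. Let $k_1,\ldots,k_r$ be nonnegative integers, $w\in E$ and $\rho>0$. Then some $g\in E$ satisfies*

$$\|g\|\le3\rho,\qquad\|w+g\|\ge\rho,\qquad\|p_i(g)\|\ge c\rho^{k_i}\|p_i^{[k_i]}\|\quad(1\le i\le r).$$

*Proof.* By scaling, take $\rho=1$. Discard the indices with $p_i^{[k_i]}=0$. Choose $v$ with $\|v\|=2$ and $\|w+v\|\ge2$; one of any pair $\pm v$ of norm two will do. Choose vectors $b_i$ and functionals $\psi_i$, all of norm at most one, such that

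$$|\psi_ip_i^{[k_i]}(b_i)|\ge\tfrac12\|p_i^{[k_i]}\|.$$

For $s\in\mathbb R^{r+1}$ put $g(s)=(1-s_0)v+\sum_{i\ge1} s_ib_i$ and $\pi_i(s)=\psi_ip_i(g(s))$. On $\Delta=\{2|s_0|+\sum_{i\ge1}|s_i|\le1\}$ we have $\|g(s)-v\|\le1$, so the first two requirements hold there.

The maximum modulus $|\cdot|_\Delta$ is a norm on the finite-dimensional space of real polynomials in $s$ of degree at most $D$. The number $\psi_ip_i^{[k_i]}(b_i)$ is the coefficient of $s_i^{k_i}$ in $\pi_i(1,0,\ldots,s_i,\ldots,0)$. Hence $|\pi_i|_\Delta\ge c'\|p_i^{[k_i]}\|$.

A product of nonzero polynomials is nonzero, so compactness gives $|\prod\pi_i|_\Delta\ge c''\prod|\pi_i|_\Delta$. At a point of $\Delta$ maximizing $|\prod\pi_i|$, every factor therefore satisfies $|\pi_i(s)|\ge c''|\pi_i|_\Delta$. The constants $c',c''>0$ depend only on $D$ and $r$. □

**Theorem 5.** *Let* (A) *hold.*

(a) *For every admissible $F$, solver* (2) *is well defined and converges to $x_*$ from all initial points sufficiently close to $x_*$. Every sequence generated by* (2) *that converges to $x_*$ has R-order at least $\omega(T)$.*

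(b) *If $E_1$ is a Hilbert space, then for some admissible $F$ solver* (2) *generates a sequence converging to $x_*$ with R-order exactly $\omega(T)$.*

*Proof.* (a) Local convergence follows from Lemma 3. Write $\omega=\omega(T)$ and fix $t\in(1,\omega)$, with $t>\tau$ if $\omega>\tau$. Let $0<\varepsilon<\min\{\delta,1\}$, and suppose that

$$\|x_k\|\le\varepsilon^{t^k}\qquad(0\le k<n). \tag{11}$$

Since $t^{-1}+2t^{-2}\ge1$, estimate (9) gives

$$\|g_k\|\le3C\varepsilon^{2t^{k-1}}\qquad(3\le k\le n).$$

We claim that there are $N\ge1$, $\theta>1$ and $C'$, independent of $n$ and $\varepsilon$, such that

$$\|x_n\|\le C'\varepsilon^{\theta t^n}\qquad\text{if }n\ge N+2. \tag{12}$$

If $\omega=\tau$, this follows from $x_n=g_n+T(x_{n-1},x_{n-2},x_{n-3})$, with $N=1$ and $\theta=\min\{2/t,\ t^{-1}+t^{-2}+t^{-3}\}$.

If $\omega>\tau$, choose $N\ge1$ with $\theta=\omega/t-(\tau/t)^N>1$. Expand (8) into its finitely many components. The component $U_m$ is $O(\varepsilon^{\beta t^n})$, where

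$$\beta=\frac2t\sum_{k<N}m_kt^{-k}+\sum_{k\ge N}m_kt^{-k}\ \ge\ \frac2t\varphi_m(t)-\sum_{k\ge N}m_kt^{-k}.$$

Here $2\varphi_m(t)\ge2\varphi_m(t_m)=t_m\ge\omega$, and the last sum is at most $(\tau/t)^N$ by (6). Thus $\beta\ge\theta$, which proves (12).

Now fix $\varepsilon$ with $C'\varepsilon^{\theta-1}\le1$. Since $x_n\to0$, we can shift the index so that (11) holds for $n=N+2$. By (12) it then holds for all $n$. Letting $t\uparrow\omega$ proves (a).

(b) We first construct a slow sequence, and then an operator $F$ that generates it.

*Step 1: the sequence.* For $m\in\mathcal M$, fix $N_m$ such that $m_k=0$ for $k\ge N_m$. For $0\le k\le N_m$, let $P_{m,k}(x,y,z)$ be the component of degrees $(m_0,\ldots,m_{k-1})$ of the polynomial

$$(h_0,\ldots,h_{k-1})\mapsto U(h_0,\ldots,h_{k-1},x,y,z).$$

Its norm is the supremum over the product of unit balls. Then

$$P_{m,0}(x,y,z)=x,\qquad P_{m,N_m}(x,y,z)=U_m. \tag{13}$$

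The second equality holds because, by (6), no other element of $\mathcal M$ agrees with $m$ in the first $N_m$ positions.

Let $w=T(x,y,z)$. By (7),

$$U(h_0,\ldots,h_{k-1},w+g,x,y)=U(h_0,\ldots,h_{k-1},g,x,y,z).$$

So for $k<N_m$ the polynomial $p(g)=P_{m,k}(w+g,x,y)$ satisfies

$$\|p^{[m_k]}\|=\|P_{m,k+1}(x,y,z)\|.$$

Its degree is bounded in terms of $N_m$.

Take nonempty finite sets $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ with union $\mathcal M$. Start from points $x_{-2},x_{-1},x_0$ of norms $16\varepsilon,4\varepsilon,\varepsilon$, and write $X_j=(x_j,x_{j-1},x_{j-2})$. For $j\ge1$, apply Lemma 4 with $w=T(X_{j-1})$, $\rho=\|x_{j-1}\|^2$, and the above polynomials for $m\in\mathcal M_j$. We obtain $x_j=T(X_{j-1})+g_j$ with

$$\|g_j\|\le3\|x_{j-1}\|^2,\qquad\|x_j\|\ge\|x_{j-1}\|^2, \tag{14}$$

$$\|P_{m,k}(X_j)\|\ge c_j\|x_{j-1}\|^{2m_k}\|P_{m,k+1}(X_{j-1})\|\qquad(m\in\mathcal M_j,\ k<N_m). \tag{15}$$

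The constant $c_j$ depends only on $\mathcal M_j$. We let the sets grow so slowly that $c_j\ge c_1/j$. For small $\varepsilon$, induction using (14) gives

$$\|x_{j-1}\|^2\le\|x_j\|\le\tfrac14\|x_{j-1}\|\qquad(j\ge-1). \tag{16}$$

Fix $m\in\mathcal M$. Chain the inequalities (15) with $j=n-k$ and use (13). For large $n$ this yields

$$\|x_n\|\ge\|U_m\|\prod_{k<N_m}c_{n-k}\|x_{n-k-1}\|^{2m_k},$$

and hence

$$a_n\le2\sum_km_ka_{n-k-1}+O(\log n). \tag{17}$$

If $t>t_m$, then $2\varphi_m(t)/t<1$, and induction in (17) gives $a_n=O(t^n)$. As $m$ is arbitrary, $\limsup a_n^{1/n}\le\omega(T)$.

*Step 2: the equation.* Let $\mathcal N_0$ and $A_n$ be the step and the operator of (2) at $X_n$, formed with the admissible operator $F_0$. By (16), $\|x_{n-1}\|\|x_{n-2}\|^2\le\|x_n\|$. Thus (9) and (14) imply

$$r_n:=A_n\big(\mathcal N_0(X_n)-x_{n+1}\big)=O(\|x_n\|^2).$$

Take a smooth function $\chi$ supported in $(\frac14,4)$ and equal to one near $1$. Put

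$$F=F_0+G,\qquad G(x)=\sum_{n\ge0}\chi\big(\|x\|^2/\|x_n\|^2\big)\,r_n .$$

By (16), the summands are supported in disjoint annuli. Since the norm is a Hilbert norm, $G$ is smooth away from $0$ with bounded second derivative. Also $G(x)=O(\|x\|^2)$ and $G'(x)=O(\|x\|)$. So $G'(0)=0$, $G'$ is Lipschitz, and $F$ is admissible.

Finally, $G(x_n)=r_n$ and $G'(x_n)=0$. The step of (2) for $F$ therefore sends $X_n$ to $\mathcal N_0(X_n)-A_n^{-1}r_n=x_{n+1}$. Step 1 and part (a) show that the order is exactly $\omega(T)$. □

Call $T$ *nilpotent* if there is $N$ such that the recurrence $u_{n+1}=T(u_n,u_{n-1},u_{n-2})$ gives $u_N=0$ for all $u_0,u_{-1},u_{-2}$.

**Corollary 6.** *We have $\omega(T)>\tau$ if and only if $T$ is nilpotent. In that case*

$$\omega(T)\ge\tau\,(2/\tau)^{1/(L+1)},\qquad L=(N+2)\tau^N.$$

*A nilpotent operator on $\mathbb R^d$ admits $N=3d$. In particular, $\tau$ is an isolated value of $\omega$ in each finite dimension.*

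*Proof.* By (8), $u_N=U(0,\ldots,0,u_0,u_{-1},u_{-2})$, with $N$ zeros. If $u_N\not\equiv0$, some $m\in\mathcal M$ is supported in $[N,N+2]$. Then (6) gives $1\le t_m\le2(\tau/t_m)^N$, so $t_m\le2^{1/N}\tau$. If this happens for every $N$, then $\omega(T)=\tau$.

Now let $u_N\equiv0$. Each $m'\in\mathcal M$ supported in $[0,N+2]$ then has a nonzero entry before position $N$. By (6),

$$\sum_{k\ge N}m'_k\tau^{-k}\le1-\tau^{-N}.$$

Expanding (7) shows that every $m\in\mathcal M$ is obtained from such an $m'$ as follows: for $k\ge N$, each of the $m'_k$ units at position $k$ is replaced by an element of $\mathcal M$ shifted $k$ places to the right.

Put $\ell(m)=\sum_kkm_k\tau^{-k}$. By (6), $\ell(m')\le N+2$, and replacing a unit at position $k$ by the shifted element $m''$ increases $\ell$ by $\tau^{-k}\ell(m'')$. Let $L_K$ be the maximum of $\ell$ over the finitely many $m\in\mathcal M$ supported in $[0,K]$. Then

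$$L_K\le N+2+(1-\tau^{-N})L_K .$$

Thus $\ell(m)\le L$ for all $m\in\mathcal M$. Jensen's inequality with the weights $m_k\tau^{-k}$ gives $t_m=2\varphi_m(t_m)\ge2(\tau/t_m)^L$, which is the stated bound.

In dimension $d$, consider $\Theta(x,y,z)=(T(x,y,z),x,y)$ on $\mathbb C^{3d}$. The Zariski closures $V_n$ of $\Theta^n(\mathbb C^{3d})$ are irreducible and decreasing, and $V_{n+1}$ is the closure of $\Theta(V_n)$. The chain is therefore constant after its first equality, and each strict inclusion lowers the dimension. Hence $V_n=V_{3d}$ for $n\ge3d$. For nilpotent $T$ this forces $V_{3d}=\{0\}$. □

**Remark 7.** The condition on $F$ is the Lipschitz condition of [2, 8], while (A) asks for about one more derivative of $Q$. Under (A), Corollary 6 identifies exactly the pairs $(Q,J)$ on a Hilbert space for which the order in [2, Corollary 4] can be raised. Theorem 5 gives the best possible replacement. For a particular $F$ the convergence may be faster.

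## 3. POSSIBLE ORDERS OF SOLVER (2)

For $t>\tau$ we write $\lambda=1/t$ and $\sigma=\lambda+\lambda^2+\lambda^3<1$. The coordinates of $x$ are denoted by $\xi_i$, and the unit vectors by $e_i$.

On $\mathbb R^d$ or $\ell_2$, let $T^i_{abc}$ be the $i$-th coordinate of $T(e_a,e_b,e_c)$. We call $T$ *nonnegative* if all these numbers are nonnegative and, for each $i$, only finitely many are nonzero. In this case $\omega(T)$ can be found from a system of the type used for coupled sequences [4, 7].

**Lemma 8.** *Let $T$ be nonnegative and $t>\tau$. Suppose that numbers $\Phi_i\in[0,1]$ satisfy*

$$\Phi_i=\min\Big(\{1\}\cup\{\lambda\Phi_a+\lambda^2\Phi_b+\lambda^3\Phi_c:\ T^i_{abc}>0\}\Big) \tag{18}$$

*and $\inf_i\Phi_i=t/2$. Then $\omega(T)=t$.*

*Proof.* Let $\Psi_i\in[0,1]$ be the infimum of $\varphi_m(t)$ over those $m$ for which the $i$-th coordinate of $U_m$ is not identically zero. No terms cancel in (4), so $\Psi$ satisfies (18). The right side of (18) is a contraction with constant $\sigma$ in the supremum norm. Hence $\Psi=\Phi$, and $\inf_m2\varphi_m(t)=t$.

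It follows that $t_m\ge t$ for all $m$. If $t'>t$, then some $m$ has $2\varphi_m(t')\le2\varphi_m(t)<t'$, so $t_m<t'$. □

Let $\omega_1=1.8993\ldots$ and $\omega_2=1.8839\ldots$ be the positive roots of $t^4=2t^2+2t+2$ and $t^5=4t^2+4t+2$, respectively.

**Theorem 9.** (a) *If $T=0$, then $\omega(T)=2$. Otherwise $\omega(T)\le\omega_1$.*

(b) *Let $T\ne0$ be symmetric. If $T(T(\cdot,\cdot,\cdot),\cdot,\cdot)=0$, then $\omega(T)=\omega_1$. Otherwise $\omega(T)\le\omega_2$, and equality occurs for some $T$ on $\mathbb R^3$.*

*Proof.* (a) If $T=0$, then $U(h)=h_0$. Otherwise (5) shows that $m=(0,1,1,1)$ belongs to $\mathcal M$, and $t_m=\omega_1$.

(b) In the first case $U(h)=h_0+T(h_1,h_2,h_3)$, so $\omega(T)=\omega_1$.

For $m=(0,0,2,2,1)$, the root of $2\varphi_m(t)=t$ is $\omega_2$. To prove the upper bound, we show that $m\notin\mathcal M$ implies the first case. By (5), $m\notin\mathcal M$ means $T(T(x,y,z),x,y)\equiv0$.

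Fix $v_1,\ldots,v_5$ and put $\theta_{ij}=T(T(v_a,v_b,v_c),v_i,v_j)$, where $\{a,b,c\}$ is the complement of $\{i,j\}$. Substitute $x=s_1v_1+s_2v_2$, $y=s_3v_3+s_4v_4$ and $z=v_5$. The coefficient of $s_1s_2s_3s_4$ gives

$$(\theta_{13}+\theta_{24})+(\theta_{14}+\theta_{23})=0.$$

Permuting indices, any two of the three vectors $\theta_{12}+\theta_{34}$, $\theta_{13}+\theta_{24}$, $\theta_{14}+\theta_{23}$ have zero sum. So all three vanish. The same holds for any four indices, whence

$$\theta_{12}=-\theta_{34}=\theta_{15}=-\theta_{23}=\theta_{45}=-\theta_{12}.$$

Thus $\theta_{12}=0$, as required.

For equality take $T(x,x,x)=(0,\xi_1^3,\xi_1^2\xi_2)$. Lemma 8 applies with $t=\omega_2$ and $\Phi=(1,\ \sigma,\ \lambda\sigma+\lambda^2+\lambda^3)$. □

For two equations the list of orders is finite. Let $\omega'=1.8737\ldots$ and $\omega''=1.8535\ldots$ be the positive roots of $t^4=t^3+2t+2$ and $t^4=t^3+t^2+2$, respectively.

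**Theorem 10.** *For symmetric $T$ on $\mathbb R^2$, the values of $\omega(T)$ are exactly $2,\omega_1,\omega',\omega'',\tau$. More precisely, let $T\neq0$.*

(a) *If the values of $T$ span $\mathbb R^2$, then $\omega(T)=\tau$.*

(b) *Otherwise $T(x,x,x)=p(x)v$, with a cubic form $p$ and $v\ne0$. According as $v$ is a zero of $p$ of multiplicity $3$, $2$, $1$ or $0$, we have $\omega(T)=\omega_1$, $\omega'$, $\omega''$ or $\tau$.*

*Proof.* (a) The Jacobian determinant of the map $\Theta$ from the proof of Corollary 6 is $\pm\det T(x,y,\cdot)$. If it is not identically zero, then $V_n=\mathbb C^6$ for all $n$. So $T$ is not nilpotent and $\omega(T)=\tau$.

If it is identically zero, then $T(x,y,z)$ and $T(x,y,z')$ are always parallel. By symmetry the same is true for a change of any one argument. For generic arguments the vectors

$$T(x,y,z),\quad T(x,y,z'),\quad T(x,y',z'),\quad T(x',y',z')$$

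are nonzero, and hence all parallel. By continuity the values of $T$ lie on one line, contrary to the assumption.

(b) The set $\mathcal M(T)$ is unchanged by complexification, by complex linear changes of coordinates, and by multiplication of $T$ by a nonzero scalar. Take $v=e_2$. If $p(e_2)\ne0$, then $T$ is not nilpotent, and $\omega(T)=\tau$.

Otherwise a change $(\xi_1,\xi_2)\mapsto(\alpha\xi_1,\xi_2+\beta\xi_1)$ and a scalar factor reduce $p$, for multiplicities $3$, $2$, $1$ respectively, to

$$\xi_1^3,\qquad\xi_1^2\xi_2,\qquad\xi_1\xi_2^2+\gamma\xi_1^3\quad(\gamma\in\{0,1\}).$$

System (18) then consists of $\Phi_1=1$ and, respectively,

$$\Phi_2=\sigma,\qquad\Phi_2=\lambda\Phi_2+\lambda^2+\lambda^3,\qquad\Phi_2=(\lambda+\lambda^2)\Phi_2+\lambda^3.$$

These equations hold with $\Phi_2=t/2$ for $t=\omega_1,\omega',\omega''$. Lemma 8 completes the proof. □

In infinite dimension the orders fill an interval.

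**Theorem 11.** *For every $t\in[\tau,1.867]$ there is a bounded symmetric nonnegative $T$ on $\ell_2$ with $\omega(T)=t$. There are also symmetric nonnegative operators $T_d$ on $\mathbb R^d$ with $\omega(T_d)\to t$ as $d\to\infty$.*

*Proof.* For $t=\tau$ take $T(x,x,x)=\xi_1^3e_1$. For $t>\tau$ put

$$b=\frac1{1-\lambda},\qquad W=\frac{1-t/2}{1-\sigma},\qquad R(w_1,w_2,w_3)=1+\lambda w_1+\lambda^2w_2+\lambda^3w_3.$$

In the given range $0.535<\lambda<0.544$, $b<2.2$ and $1-\sigma<0.024$. Hence $W>0.0665/0.024>b+\lambda$.

As $w$ runs over $[b,W]$, the five expressions

$$R(w,0,0),\quad R(w,1,0),\quad R(w,1,1),\quad R(w,w,0),\quad R(w,w,w)$$

run over five intervals. The first left endpoint is $b$, and successive left endpoints differ by $\lambda^2$, $\lambda^3$, $\lambda^4b$ and $\lambda^3b$. The first three intervals have length at least $\lambda^2$, and the fourth has length at least $\lambda^2(1+\lambda)$. Since $\lambda^2b<1$ and $\lambda b<1+\lambda$, consecutive intervals meet. The last one ends at $1+\sigma W>W$. So the five intervals cover $[b,W]$.

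Also $1=R(0,0,0)$. Thus, for each nonzero $w$ in $Z=\{0,1\}\cup[b,W]$, we can select *successors* $w_1\ge w_2\ge w_3$ in $Z$ with

$$w=R(w_1,w_2,w_3). \tag{19}$$

List $W$ and all its iterated successors as $w^{(1)},w^{(2)},\ldots$, padding with zeros if the list is finite. Define the symmetric operator $T$ by

$$T(x,x,x)_i=2^{-i}\xi_{i_1}\xi_{i_2}\xi_{i_3},$$

where $w^{(i_1)}\ge w^{(i_2)}\ge w^{(i_3)}$ are the successors of $w^{(i)}$. If $w^{(i)}=0$, set this coordinate to zero. Then $T$ is bounded on $\ell_2$ and nonnegative.

Put $\Phi_i=1-(1-\sigma)w^{(i)}\in[t/2,1]$. If $w^{(i)}=0$, then $\Phi_i=1$. Otherwise (19) gives

$$\Phi_i=\lambda\Phi_{i_1}+\lambda^2\Phi_{i_2}+\lambda^3\Phi_{i_3}.$$

Since $\Phi_{i_1}\le\Phi_{i_2}\le\Phi_{i_3}$, no permutation of these indices gives a smaller sum. So (18) holds. The index of $W$ gives $\min_i\Phi_i=t/2$, and Lemma 8 yields $\omega(T)=t$.

Finally, obtain $T_d$ by keeping the coefficients of $T$ whose four indices are at most $d$. As there is no cancellation, the sets $\mathcal M(T_d)$ increase to $\mathcal M(T)$. Hence $\omega(T_d)\to t$. □

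**Remark 12.** The set of orders has isolated values at one end and a full interval at the other. In this it resembles the Markov spectrum of Diophantine approximation. The covering argument above is in the spirit of Hall's construction [5].

## 4. EXAMPLES

The operator $F$ in Theorem 5(b) is adapted to one sequence. For symmetric nonnegative $T$ in finite dimension, the worst case already occurs for a polynomial system and an open set of initial points. Let $\mathbf 1=(1,\ldots,1)$ and $s(x)=\sum\xi_i$, and use the norm $\|x\|=\sum|\xi_i|$.

**Theorem 13.** *Let $T$ be symmetric and nonnegative on $\mathbb R^d$. Use integral divided differences, and put*

$$F(x)=x+\big(s(x)^2-\kappa s(x)^3\big)\mathbf 1,\qquad Q(x)=-T(x,x,x),\qquad\kappa\in\{0,1\}. \tag{20}$$

*There is $\delta>0$ with the following property. Suppose that $x_{-2},x_{-1},x_0$ have positive coordinates and norms less than $\delta$, and that $\|x_0\|>\frac12\|x_{-1}\|^2$. Then solver* (2) *converges to $0$ with R-order exactly $\omega(T)$. If $\kappa=1$, the Potra solver converges from the same points with R-order exactly $\tau$.*

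*Proof.* For small $\delta$, Lemma 3 gives convergence and $s_n:=\|x_n\|<\delta$ for all $n$. Suppose that $x_n,x_{n-1},x_{n-2}$ are positive and $s_n>\frac12s_{n-1}^2$. By (10),

$$A_n=H'(x_n)+T(\cdot,x_{n-1}-x_n,x_{n-2}-x_n).$$

Consequently $A_n-I=O(s_n+s_{n-1}s_{n-2})$ and

$$A_nx_{n+1}=A_nx_n-H(x_n)=s_n^2\mathbf 1+T(x_n,x_{n-1},x_{n-2})+O(\delta s_n^2).$$

Since $s_{n-1}^2<2s_n$, it follows that

$$(A_n-I)x_{n+1}=O\big(s_n(s_n+s_{n-1}s_{n-2})^2\big)=O(\delta s_n^2).$$

So $g_{n+1}=s_n^2(\mathbf 1+O(\delta))$. For small $\delta$, every coordinate of $g_{n+1}$ exceeds $\frac12s_n^2$. Hence $x_{n+1}$ is positive and $s_{n+1}>\frac12s_n^2$, so our assumptions persist for all $n$.

All arguments and coefficients in (8) are now nonnegative. For each $m\in\mathcal M$ and large $n$ we get

$$s_n\ge\|U_m(\mathbf 1,\ldots,\mathbf 1)\|\prod_k\big(\tfrac12s_{n-k-1}^2\big)^{m_k},\qquad U_m(\mathbf 1,\ldots,\mathbf 1)\ne0.$$

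This implies (17), and so $\limsup a_n^{1/n}\le\omega(T)$. Theorem 5(a) gives the reverse bound.

By (10), the three-term difference operator reproduces the derivative of a quadratic map. For $\kappa=1$, the Potra solver therefore coincides with solver (2) for (20) with $\kappa=0$ and with $T$ replaced by

$$\widetilde T(x,y,z)=T(x,y,z)+s(x)s(y)s(z)\mathbf 1 .$$

This operator sends positive triples to positive vectors, so it is not nilpotent. Corollary 6 and the first part of the proof give the order $\tau$. □

Table 1 lists some instances. By Theorem 11, the orders of solver (2) on the systems (20), over all dimensions, include a dense subset of $[\tau,1.867]$.

| $T(x,x,x)$ | Equation for $\omega(T)$ | Newton-Potra solver (2) | Potra solver |
|---|---|---|---|
| $(0,0)$ | $t=2$ | 2 | 1.8392… |
| $(0,\xi_1^3)$ | $t^4=2t^2+2t+2$ | 1.8993… | 1.8392… |
| $(0,\xi_1^3,\xi_1^2\xi_2)$ | $t^5=4t^2+4t+2$ | 1.8839… | 1.8392… |
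| $(0,\xi_1^2\xi_2)$ | $t^4=t^3+2t+2$ | 1.8737… | 1.8392… |
| $(0,\xi_1\xi_2^2)$ | $t^4=t^3+t^2+2$ | 1.8535… | 1.8392… |
| $(0,\xi_2^3)$ | $t^3=t^2+t+1$ | 1.8392… | 1.8392… |

Table 1. Exact R-orders for (20) with $\kappa=1$ and the initial points of Theorem 13.

Nilpotent operators also arise in constrained minimization.

**Example 14.** Let $f$ and $c$ be smooth maps on a Euclidean space. Consider minimizing $f(u)+\frac14\|c(u)\|_2^2$ subject to $c(u)=0$. With $x=(u,\nu)$, split the Lagrange system as

$$F(x)=\big(\nabla f(u)+c'(u)^\top\nu,\ c(u)\big),\qquad Q(x)=\big(\|c(u)\|_2^2\,c'(u)^\top c(u),\ 0\big).$$

Assume that $J=H'(x_*)$ is invertible, use (3), and put $B=c'(u_*)$. Since $J(0,\nu)=(B^\top\nu,0)$, we get $T(x,x,x)=-(0,\|Bu\|_2^2Bu)$. Thus $T\ne0$ and $T(T(\cdot,\cdot,\cdot),\cdot,\cdot)=0$. By Theorems 5 and 9, solver (2) has R-order at least $1.8993\ldots$

**Remark 15.** In [2, Example 9], the term $Q=(|\xi_1|,|\xi_1+\xi_2|)$ is affine near the solution $(2,-1)$. Hence $T=0$ and the order of (2) is at least two. In [2, Example 10], the solution lies on the kink $\xi_1+\xi_3-\xi_2=0$, so our results do not apply to it.

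## 5. CONCLUSIONS

Under condition (A), with $Q$ and the invertible operator $H'(x_*)$ fixed, the worst-case R-order of the Newton-Potra solver in a Hilbert space is $\omega(T)$. The known bound $1.839\ldots$ can be improved exactly when $T$ is nilpotent, and it cannot be raised beyond $1.8993\ldots$ unless $T=0$. For integral divided differences there are five orders in the plane, while in $\ell_2$ every order in $[\tau,1.867]$ occurs. On explicit cubic systems, the combined solver has strictly higher order than the Potra solver for an open set of initial points.

We have not determined all the orders between $1.867$ and $1.8839\ldots$ for symmetric $T$, nor whether $\omega(T)$ is always algebraic in finite dimension.
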